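# Reinforcement Learning with Self-Amplifying Dynamic Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the regret of *logistic Dynamic Contextual MDPs (DCMDPs)* must grow with the horizon $H$. We take two contexts, undiscounted histories, and a fixed saturation constant $\kappa$, and find that the answer depends on the number of states. With one or two states, the minimax regret over $K$ episodes scales as $H^{3/2}\sqrt K$, the tabular rate. With four or more, it scales as $H^2\sqrt K$, even if every context is almost a fair coin. With three, the exponent of $H$ lies strictly between $3/2$ and $2$ and *varies with $\kappa$*, approaching both endpoints. The lower bounds come from an environment that amplifies its own logit. The upper bounds come from a limit on such amplification and an algorithm whose regret is governed by it.

## 1 Introduction

In many applications of reinforcement learning (RL), the agent faces a person whose disposition builds up over a long interaction. The person's own responses feed that disposition, so a user who happens to engage becomes more likely to engage again. Small early effects may then decide the outcome of a session, while remaining hard to detect.

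Tennenholtz et al. (2023) model such environments as logistic DCMDPs, where contexts are drawn from a softmax of features accumulated along the history. For two contexts, their Theorem 4.1 gives regret $\tilde O(H^3SAL\sqrt{\kappa K})$. Here $S$ and $A$ count states and actions, $L$ bounds the feature norm, and $\kappa$ measures saturation of the softmax. The only lower bound we know of is the rate $\Omega(\sqrt{H^3SAK})$ inherited from tabular MDPs (Domingues et al., 2021). One might hope to reach that rate when $\kappa$ is bounded, since $\kappa$ usually enters logistic problems as a multiplicative or additive term. We show that this is possible only with at most two states.

We make three contributions. (1) We construct environments that force regret $H^2\sqrt K$ with four states, and a $\kappa$-dependent power above $H^{3/2}\sqrt K$ with three. (2) We bound the sensitivity of the optimal value to the logit, showing that three states are polynomially weaker than four. (3) We give an algorithm whose regret scales with this sensitivity. It is optimal up to logarithmic factors for $S\ne3$, and it shows that for $S=3$ the exponent depends on $\kappa$.

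## 2 Logistic DCMDPs with Bounded Logits

We use the model of Tennenholtz et al. (2023) with contexts $\{0,1\}$, history discount $\alpha=1$, and the temperature absorbed into the features. Episodes start from a fixed state. At step $h\in[H]$, the agent sees $s_h$ and plays $a_h$. The context $x_h$ then equals $1$ with probability $z(\sigma_h)$, where

$$z(u)=\frac1{1+e^{-u}},\qquad \sigma_h=f_0+\sum_{t=1}^{h-1}f_t(s_t,a_t,x_t).$$

The agent observes $x_h$, a reward in $[0,1]$ with mean $r_h(s_h,a_h,x_h)$, and a next state drawn from $P_h(\cdot\mid s_h,a_h,x_h)$. The functions $f,r,P$ are unknown. We call $\sigma_h$ the *logit* and set $f_H=0$.

We assume $|\sigma_h|\le B$ for every sequence of states, actions and contexts, reachable or not. This says exactly that the saturation constant $\max 1/z'(\sigma_h)$ is at most $\kappa:=2+2\cosh B$. Writing $w_h=\max f_h-\min f_h$, it implies

$$\sum_{h=1}^Hw_h\le2B.\tag{1}$$

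Let $\mathfrak R$ be the minimax expected regret over $K$ episodes in this class. Asymptotic notation hides factors depending only on $B$, and tildes also hide powers of $\log(HSAK)$. The letters $c,C$ denote positive absolute constants.

**Theorem 2.1.** *There is an absolute constant $c_0>0$ with the following property. Fix $B>0$, let $H$ be large enough in terms of $B$, and let $S\le H$, $A\ge2$ and $K\ge(HSA)^{24}$.*

1. *If $S\le2$, then $\mathfrak R=\tilde\Theta(H^{3/2}\sqrt{AK})$.*
2. *If $S=3$, then*
$$\Omega\big(H^{2-\frac12e^{-c_0B}}\sqrt{AK}\big)\le\mathfrak R\le\tilde O\big(H^{2-\frac12e^{-1024B}}\sqrt{AK}\big).$$
3. *If $S\ge4$, then $\mathfrak R=\tilde\Theta(H^2\sqrt{SAK})$.*

*The lower bounds need only $K\ge H^4SA$, and hold even when $r$ and $P$ are known.*

Both exponents in part 2 lie strictly between $3/2$ and $2$. Both are $3/2+\Theta(B)$ as $B\to0$, and $2-\kappa^{-\Theta(1)}$ as $\kappa\to\infty$. Thus every fixed $\kappa$ allows a polynomial improvement over $H^2$, but no single improvement works for all $\kappa$, whatever the prefactor. Part 3 holds even if all context probabilities lie in $[0.499,0.501]$.

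### 2.1 A Single State

Our hard instances share one first half, in which each correct action raises the logit slightly. The second half turns the logit into reward.

**Definition 2.2 (Reader).** A *reader* specifies the transitions, features and rewards of the last $\lceil H/2\rceil$ steps. It starts from a fixed state and ignores actions. Let $F(u)$ be its expected total reward when entered with logit $u$. Its *cost* is $\sum_h\max|f_h|$ over its steps, and its *gain* is $\max_{|u|\le B/4}F'(u)/H$.

**Lemma 2.3 (From Gain to Regret).** *Suppose a reader on $S$ states has cost at most $B/2$ and gain $\ell\ge1/8$. If $H$ is large, $A\ge2$ and $K\ge H^4SA$, then $\mathfrak R\ge c\,\ell\sqrt{H^3SAK}$.*

Appendix A.1 gives the proof. The one-state reader with zero features and reward $x_h$ has gain at least $1/8$, which proves the lower bound in part 1.

## 3 Amplifying the Logit

A reader that takes the majority of the contexts has gain of order $\sqrt H$, but it needs many states. A constant number of states, with zero features, gives only polylogarithmic gain (Steinberger, 2013). We get around this by writing the results of weak tests back into the logit.

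**Lemma 3.1 (Blocks).** *There is an absolute $\gamma>0$ such that, for $\nu\in\{1,2\}$ and $k\ge7$, some time-dependent automaton with $\nu+2$ states reads at most $2^{5k}$ bits and has the following property. Its acceptance probability $\phi(u)$ on independent $\mathrm{Bernoulli}(z(u))$ bits satisfies*

$$\min\{\phi(u)-\phi(0),\ \phi(0)-\phi(-u)\}\ge\gamma\min\{k^\nu u,1\}\qquad(u\ge0).$$

The reader runs many such blocks and adds a small multiple of each centered output to the logit. The logit averages the outputs, so no states are spent on counting.

Stage $i$ doubles a logit of size $2^i/\sqrt H$. A larger signal needs less averaging, which leaves time for longer blocks, so stage $i$ costs only $O(i^{-\nu})$. With four states these costs are summable, and any budget pays for all but finitely many stages. With three states they form the harmonic series, and the budget determines what *fraction* of the roughly $\frac12\log_2H$ stages can be paid for.

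**Proposition 3.2 (Amplifier).** *Fix $B>0$ and let $H$ be large. There are readers of cost at most $B/2$ with three states and gain $\Omega(H^{(1-e^{-c_0B})/2})$, and with four states and gain $\Omega(\sqrt H)$.*

Both statements are proved in Appendix A.

## 4 Limits of Amplification

Upper bounds must cover arbitrary environments, including those whose optimal policies use the whole history. Define the normalized optimal values by $U_{H+1}=0$ and

$$Q_h(s,a,x,u)=\frac{r_h(s,a,x)}H+\sum_{s'}P_h(s'\mid s,a,x)\,U_{h+1}\big(s',u+f_h(s,a,x)\big),$$

$$U_h(s,u)=\max_a\big\{z(u)Q_h(s,a,1,u)+(1-z(u))Q_h(s,a,0,u)\big\}.$$

Along a trajectory, let $g_t=Q_t(s_t,a_t,1,\sigma_t)-Q_t(s_t,a_t,0,\sigma_t)$.

**Definition 4.1 (Sensitivity).** Let $\Lambda_h$ be the supremum of $\mathbb E\sum_{t=h}^Hz'(\sigma_t)|g_t|$ over all policies and all starting points $(s_h,\sigma_h)$ with $\sigma_h\in\mathbb R$. The *sensitivity* is $\Lambda=\max_h\Lambda_h$.

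**Theorem 4.2.** *Every instance satisfies $\Lambda\le\bar\Lambda$, where*

$$\bar\Lambda=\begin{cases}14e^{28B},&S\le2,\\ 106(1+\ln H)\,H^{(1-e^{-1024B})/2},&S=3,\\ 2\sqrt H,&S\ge4.\end{cases}$$

The proof is in Appendix B. The best and worst state values are nearly monotone in time, with total variation $O(W)$ for a quantity $W$ determined by later sensitivities. With three states, all movement of the value can be charged to jumps onto these two extremes. This gives sensitivity $O(W\log(e+H/W^2))$. The logarithm shrinks as $W$ approaches $\sqrt H$, which keeps the exponent below $1/2$.

## 5 An Elimination Method for Logistic DCMDPs

Errors in the logit change the normalized value by about $\Lambda$ times the largest error along a trajectory. Adding up confidence intervals for individual features is too loose for our purpose. We instead control sums of features over dyadic time intervals.

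**Notation.** A *cell* is a tuple $j=(h,s,a,x)$, and $j_h$ is the cell visited at step $h$. The offset $f_0$ is an extra coordinate, visited in every episode. Let $\mathbf v_h$ indicate the coordinates visited before step $h$, so that $\sigma_h=\langle f,\mathbf v_h\rangle$, and put $\mathbf v_0=0$. For a dyadic interval $I=[a,b)\subseteq[0,H)$, let $\mathbf v_I=\mathbf v_b-\mathbf v_a$.

We randomly round each reward to a bit $R_h$ with the same mean. The *outcome* $o=(R_h,s_{h+1})$ of cell $j$ then has a law $P_j$ on $2S$ points. With $C_1$ a large absolute constant, set

$$D=2SA,\quad d=HD,\quad \iota=C_1\ln(d\kappa K),\quad \beta=\kappa^2d\iota^2,\quad \zeta=(d\kappa\iota)^{-4},\quad n_*=\lceil\beta/\zeta^2\rceil.$$

**The rough model.** Given data, let $n_j$ be the visit counts and $\tilde P_j$ the empirical outcome laws, arbitrary if $n_j=0$. Let $\tilde f$ minimize $\sum(x_h-z(\langle f',\mathbf v_h\rangle))^2$ over features $f'$ obeying the logit bound. Tildes refer to the model $(\tilde f,\tilde P)$.

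A pair $(j,o)$ is *known* if it has occurred at least $n_*$ times. Let $\chi_h$ indicate that the first $h-1$ pairs of a trajectory are known, and define

$$\Phi(\pi)=\tilde{\mathbb E}^\pi\sum_{h=1}^H\frac{\chi_h}{1+n_{j_h}}.$$

**Algorithm 1 (Dyadic Elimination).** Start with the set $\Pi$ of all deterministic history-dependent policies. For $N=n_*,2n_*,4n_*,\dots$, run the following epoch on fresh data.

1. *Explore.* Play any policy in $\Pi$ for $n_*$ episodes. For $N$ further episodes, update the rough model and play a maximizer of $\Phi$ over $\Pi$. Freeze the model, counts and known pairs used in the episode where $\max_\Pi\Phi$ was smallest.

2. *Design.* Keep only the coordinate $0$ and the cells before step $H$ that occur in a known pair. Let $\lambda=\kappa^2H^4\iota^2/N$ and $\Sigma_\mu=\lambda\,\mathrm{Id}+\tilde{\mathbb E}^\mu\sum_h\chi_h\mathbf v_h\mathbf v_h^\top$. Choose a distribution $\mu$ on $\Pi$ minimizing $\max_{\pi\in\Pi}\Psi(\pi,\mu)$, where
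$$\Psi(\pi,\mu)=\tilde{\mathbb E}^\pi\sum_{I=[a,b)\text{ dyadic}}|I|\,\chi_b\,\|\mathbf v_I\|^2_{\Sigma_\mu^{-1}}.$$

3. *Refine.* Play $N$ episodes with policies drawn independently from $\mu$. Update the kept coordinates by
$$\hat f=\tilde f+\frac1N\Sigma_\mu^{-1}\sum_{\text{episodes}}\sum_h\chi_h\mathbf v_h\xi_h,\qquad \xi_h=\frac{x_h-z(\tilde\sigma_h)}{z'(\tilde\sigma_h)}.$$

4. *Eliminate.* Let $\hat V^\pi$ be the value in the model $(\hat f,\tilde P)$. Keep the policies with $\hat V^\pi\ge\max_{\pi'\in\Pi}\hat V^{\pi'}-2\varepsilon_N$, where
$$\varepsilon_N=CH\kappa^2\iota^2(\bar\Lambda+\sqrt S)\sqrt{d/N}+CH^2Sn_*d\iota/N.$$

**Theorem 5.1.** *The expected regret of Algorithm 1 is at most*

$$C\kappa^2\iota^2(\bar\Lambda+\sqrt S)\sqrt{H^3SAK}+C(d\kappa\iota)^{12}.$$

Appendix C contains the analysis.

### 5.1 Combining the Bounds

Lemma 2.3, applied to the one-state reader and to Proposition 3.2, gives the lower bounds of Theorem 2.1. A reader may leave extra states unused. Theorems 4.2 and 5.1 give the upper bounds, since the additive term is $\tilde O(\sqrt K)$ when $K\ge(HSA)^{24}$.

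## 6 Related Work

Logistic DCMDPs extend the termination model of Tennenholtz et al. (2022). That paper and Tennenholtz et al. (2023) derive local confidence bounds for the features, and our rough model uses a version of those bounds. Boudart et al. (2026) obtain minimax rates for multinomial logistic MDPs with a separate parameter at each step. Encoding a history in their model takes dimension of order $HSA$, and their lower bound does not apply to the subclass studied here.

Our blocks come from the *coin problem*, which asks how small a bias a bounded-width branching program can detect (Brody and Verbin, 2010). For width $w$ and length $n$, the answer is of order $(\log n)^{2-w}$ (Steinberger, 2013). Cohen et al. (2014) extend the impossibility result to biases that vary adaptively below this threshold. The blocks are the standard tribes function (Ben-Or and Linial, 1985) and its depth-three analogue (Amano, 2009), and repeated amplification is familiar from Valiant (1984). The new ingredient is that the program can shift the bias of its own coin within a bounded budget. This raises the gain from polylogarithmic to polynomial, and requires a new impossibility argument.

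Lemma 2.3 adapts the multitask bandit argument used by Cohen et al. (2017), and by Lancewicki and Mansour (2025) for aggregate feedback. Algorithm 1 follows Zhang et al. (2025) in combining policy elimination, a reference model, and confidence bounds for individual trajectories. It also borrows known transitions from R-max (Brafman and Tennenholtz, 2002), optimal design from Kiefer and Wolfowitz (1960), and Le Cam's one-step estimator. We add the dyadic decomposition and a per-step dimension bound (Lemma C.2).

## 7 Discussion and Future Work

A bounded saturation constant does not make history dependence statistically free. Three states suffice to add a power of the horizon, and four make the exponent $2$ unavoidable.

We have not determined the exact exponent for three states. The constants $c_0$ and $1024$ are far apart, and our construction separates the regimes only at very large horizons. The upper bounds cover two contexts and $\alpha=1$, and they use the logit bound on all sequences through (1). Algorithm 1 is not computationally efficient, and we did not optimize its dependence on $\kappa$. Discounted histories, or a separate constraint on the norm $L$, may lead to different thresholds.

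# Appendix

Appendix A proves the lower bounds, Appendix B the sensitivity bounds, and Appendix C the regret guarantee. Throughout, $\mathbb E_t$ conditions on the trajectory up to and including $a_t$.

## A Lower Bounds

### A.1 From Gain to Regret – Proof of Lemma 2.3

Let $u_0$ attain the gain, and put $n=\lfloor H/2\rfloor$ and $\epsilon=\frac14\sqrt{SA/(HK)}$. The first $n$ steps give no reward, and the states $s_2,\dots,s_n$ are independent and uniform. The reader starts at step $n+1$. Draw independent uniform actions $\theta_{t,s}$, and set

$$f_0=u_0,\qquad f_1=0,\qquad f_t(s,a,x)=\epsilon\,\mathbf 1\{a=\theta_{t,s}\}\quad(2\le t\le n).$$

Since $n\epsilon\le H^{-3/2}/8$, all logits lie in $[-B,B]$ for large $H$.

**Cost of a mistake.** The log-probability of a reader trajectory has first derivative $\sum(x_h-z(\sigma_h))$ and second derivative $-\sum z'(\sigma_h)$ in $u$. If $R\in[0,H]$ is the total reward, then

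$$F''(u)=\mathbb E\Big[R\Big(\sum(x_h-z(\sigma_h))\Big)^2\Big]-\mathbb E\Big[R\sum z'(\sigma_h)\Big].$$

Both terms lie in $[0,H^2/4]$. Hence $F'\ge\ell H/2$ on $[u_0,u_0+n\epsilon]$. Each step with $a_t\ne\theta_{t,s_t}$ therefore costs at least $\ell H\epsilon/2$.

**Number of mistakes.** Fix $(t,s)$ and all other entries of $\theta$. Let $\mathbb P^{(a)}$ be the law of the interaction when $\theta_{t,s}=a$, and $\mathbb P^{(0)}$ its law when $f_t(s,\cdot,\cdot)=0$. Let $N_a$ count episodes with $(s_t,a_t)=(s,a)$.

The two models differ only in those episodes, by $\epsilon$ in at most $H$ logits. Therefore

$$\mathrm{KL}(\mathbb P^{(0)},\mathbb P^{(a)})\le\frac{H\epsilon^2}8\,\mathbb E^{(0)}N_a,\qquad\sum_a\mathbb E^{(0)}N_a=\frac KS.$$

Given the data before $s_t$ is drawn, the probability of $(s_t,a_t)=(s,a)$ is a model-independent function with values in $[0,1/S]$. So $\mathbb E^{(a)}N_a\le\mathbb E^{(0)}N_a+(K/S)\,\mathrm{TV}(\mathbb P^{(0)},\mathbb P^{(a)})$. By the inequalities of Pinsker and Jensen,

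$$\frac1A\sum_a\mathbb E^{(a)}N_a\le\frac KS\Big(\frac1A+\sqrt{\frac{H\epsilon^2K}{16SA}}\Big)\le\frac{9K}{16S}.$$

Summing over $(t,s)$ gives at least $7(n-1)K/16$ expected mistakes. Multiplying by $\ell H\epsilon/2$ proves the lemma. ∎

### A.2 Blocks – Proof of Lemma 3.1

An OR of ANDs on consecutive disjoint groups of bits can be evaluated with three states: the current AND is still true, the current AND has failed, or an earlier AND was true. An AND of such ORs needs one more state, recording that an earlier OR failed. In both cases the output is a function of the last state and the last bit.

These formulas are monotone, so it suffices to show $\phi'\ge\gamma k^\nu$ on $|u|\le k^{-\nu}$. An AND of $k$ bits holds with probability $p=z(u)^k$. For $|u|\le1/k$, we have $2^kp\in[1/e,e]$, $p\le1/2$, and $p'=kp(1-z)\in[kp/4,kp]$.

For $\nu=1$, take the OR of $2^k$ such ANDs. Then

$$\phi'=2^k(1-p)^{2^k-1}p'\ge e^{-2e}\,k/(4e).$$

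For $\nu=2$, the OR of $k2^k$ such ANDs fails with probability $q=(1-p)^{k2^k}$. We have $q(0)\in[e^{-2k},e^{-k}]$ and $-(\ln q)'\in[k^2/(4e),2ek^2]$. Take the AND of $m=\lceil1/q(0)\rceil$ such ORs. For $|u|\le k^{-2}$, we get $mq\in[e^{-2e},2e^{2e}]$ and $q\le1/2$. Thus

$$\phi'=mq\,(1-q)^{m-1}\,(-\ln q)'\ge ck^2.$$

The number of bits is at most $k^22^km\le2k^22^{4k}\le2^{5k}$. ∎

### A.3 The Amplifier – Proof of Proposition 3.2

Put $k_i=\lfloor i/10\rfloor$, $G_i=k_i^\nu$ and $\rho_i=2^i/\sqrt H$. Let $\phi_i$ be the acceptance probability of the block with parameter $k_i$. Fix an integer $i_*\ge70$ with $32\gamma^{-2}2^{-i_*}\le\gamma/4$. Below we choose $i_0\ge i_*$ such that $\rho_{i_0}\to0$ as $H\to\infty$. Let $i_1$ be the least $i\ge i_0$ with $G_i\rho_i>2$. For large $H$, minimality gives $2^{i_1}\le4\sqrt H$.

**Construction.** For $i_0\le i<i_1$, stage $i$ runs $m_i=\lceil H2^{-i}\rceil$ blocks with parameter $k_i$. Features vanish except at the last step of a block. There the state is reset, and the feature is

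$$\omega_i\big(\text{output}-\phi_i(0)\big),\qquad\omega_i=\frac4{\gamma G_im_i}.$$

The logit is thus constant within a block. After these stages, one block with parameter $k_{i_1}$ sends the process to one of two absorbing states. The accepting state pays $1$ per step, and there are no other rewards.

The blocks take at most $\sum_{i\ge70}2H2^{-i/2}+2H^{1/4}\le H/4$ steps. At least $H/4$ steps remain for the reward.

**Each stage doubles the signal.** Suppose stage $i$ starts with logit at least $\rho_i$. Split each block's increment into its conditional mean and a martingale difference. By Kolmogorov's maximal inequality, the martingale reaches $\rho_i/2$ in absolute value with probability at most

$$m_i\omega_i^2/\rho_i^2\le16\gamma^{-2}2^{-i}.$$

Outside this event, induction over blocks shows that the logit stays at least $\rho_i/2$, and that each conditional mean is at least $\omega_i\gamma G_i\rho_i/2=2\rho_i/m_i$. The stage ends with logit at least $\rho_i+2\rho_i-\rho_i/2\ge\rho_{i+1}$. The argument for negative logits is symmetric.

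The failure probabilities sum to at most $\gamma/4$. Starting from $\rho_{i_0}$, the last block accepts with probability at least $\phi_{i_1}(0)+3\gamma/4$. Starting from $-\rho_{i_0}$, it accepts with probability at most $\phi_{i_1}(0)-3\gamma/4$. Hence $F(\rho_{i_0})-F(-\rho_{i_0})\ge\gamma H/4$. By the mean value theorem, the gain is at least $\gamma/(8\rho_{i_0})$.

**Cost.** Since $k_i\ge i/20$, the cost is at most $(4/\gamma)\sum_{i=i_0}^{i_1-1}(20/i)^\nu$.

For $\nu=2$, this is at most $1600/(\gamma(i_0-1))$. Choosing $i_0=i_*+\lceil3200/(\gamma B)\rceil$ gives cost at most $B/2$ and gain $\Omega(\sqrt H)$.

For $\nu=1$, the cost is at most $(80/\gamma)\ln\frac{i_1-1}{i_0-1}$, and $i_1-1\le1+\frac12\log_2H$. Set $c_0=\gamma/160$ and $i_0=i_*+\lceil\frac12e^{-c_0B}\log_2H\rceil$. The cost is then at most $B/2$, and the gain is $\Omega(H^{(1-e^{-c_0B})/2})$. ∎

## B Sensitivity Analysis – Proof of Theorem 4.2

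**Lemma B.1.** *The function $U_h(s,\cdot)$ is $\Lambda_h$-Lipschitz.*

*Proof.* It is the maximum of finitely many smooth functions, namely the values of deterministic policies that depend on the history from step $h$ onward. Its one-sided derivatives at $u$ are therefore derivatives of policies optimal at $u$. Such a policy is also optimal after every history of positive probability. Differentiating its Bellman recursion gives $\mathbb E\sum_{t\ge h}z'(\sigma_t)g_t$, which is at most $\Lambda_h$ in absolute value. ∎

Fix $h$, a starting point and a policy. Sums below run over $h\le t\le H$. Let

$$Y_t=U_t(s_t,\sigma_t),\qquad\Delta_t=Y_{t+1}-Y_t,\qquad T=\mathbb E\sum|\Delta_t|.$$

The process $Y$ is a supermartingale in $[0,1]$. Telescoping $Y_t$ and $(1-Y_t)^2$ gives

$$\mathbb E\sum|\mathbb E_t\Delta_t|\le1,\qquad\mathbb E\sum\Delta_t^2\le1.\tag{2}$$

With $m_x=\mathbb E_t[\Delta_t\mid x_t=x]$, we have $z(1-z)|m_1-m_0|\le z|m_1|+(1-z)|m_0|\le\mathbb E_t|\Delta_t|$. Since $|g_t|\le1/H+|m_1-m_0|$,

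$$\mathbb E\sum z'(\sigma_t)|g_t|\le1+T.\tag{3}$$

By (2), $T\le\sqrt H$. This proves $\Lambda\le2\sqrt H$ for every $S$.

### B.1 Envelopes

Let $\overline Y_t=\max_sU_t(s,\sigma_t)$ and $\underline Y_t=\min_sU_t(s,\sigma_t)$. With $\Lambda_{H+1}=0$, put

$$\delta_t=\frac1H+w_t\Lambda_{t+1},\qquad W=W_h=1+\sum_{t\ge h}w_t\Lambda_{t+1}\ \ge\ \sum\delta_t.$$

Every logit $\sigma_t+f_t(s,a,x)$ is within $w_t$ of $\sigma_{t+1}$. The Bellman equation and Lemma B.1 then give $\overline Y_{t+1}\ge\overline Y_t-\delta_t$ and $\underline Y_{t+1}\le\underline Y_t+\delta_t$. Both envelopes lie in $[0,1]$, so each has total variation at most $1+2W\le3W$ on every trajectory.

Write $\Delta_t^\pm$ for the positive and negative parts of $\Delta_t$. For either sign,

$$\mathbb E_t|\Delta_t|\le2\,\mathbb E_t\Delta_t^\pm+|\mathbb E_t\Delta_t|.\tag{4}$$

### B.2 At Most Two States

Here $Y_t$ is always on an envelope. If $Y_t=\overline Y_t$, then $\Delta_t^+\le|\overline Y_{t+1}-\overline Y_t|$. Otherwise $\Delta_t^-\le|\underline Y_{t+1}-\underline Y_t|$. By (2)–(4), $\Lambda_h\le2+12W_h\le14W_h$. Thus $W_h\le(1+14w_h)W_{h+1}$, with $W_H=1$. Now (1) gives $\Lambda\le14e^{28B}$.

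### B.3 Three States

**Lemma B.2.** *If $S=3$, then $\Lambda_h\le64W_hy_h$, where $y_h=1+\ln^+(H/W_h^2)$.*

*Proof.* Define the jumps onto the envelopes by

$$J_t^+=\Delta_t^+\mathbf 1\{Y_{t+1}=\overline Y_{t+1}\},\qquad J_t^-=\Delta_t^-\mathbf 1\{Y_{t+1}=\underline Y_{t+1}\}.$$

Let $M_t$ be the median over $s$ of $U_{t+1}(s,\sigma_t+\min f_t)$. It is known at time $t$, and is within $\delta_t$ of the median of $U_{t+1}(s,\sigma_{t+1})$.

Unless $Y_{t+1}$ is the smallest of the three values, it is at least their median. So $M_t\ge Y_t$ implies $\Delta_t^-\le\delta_t+J_t^-$. Likewise, $M_t<Y_t$ implies $\Delta_t^+\le\delta_t+J_t^+$. By (2) and (4),

$$T\le1+2W+2\,\mathbb E\sum(J_t^++J_t^-).\tag{5}$$

Fix a sign, and let $q_t$ be the distance from $Y_t$ to the corresponding envelope. Since $Y$ stays on one side of that envelope, $\mathbb E\sum|\mathbb E_t(q_{t+1}-q_t)|\le1+3W\le4W$. For $v\in(0,1]$,

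$$\min(q_{t+1},v)-\min(q_t,v)\le\begin{cases}q_{t+1}-q_t,&q_t<v,\\-v\,\mathbf 1\{q_{t+1}=0\},&q_t\ge v.\end{cases}$$

Summing and taking expectations yields $\sum\mathbb P(q_t\ge v,\ q_{t+1}=0)\le5W/v$.

If $J_t^\pm\ge2v$, then $q_{t+1}=0$, and either $q_t\ge v$ or the envelope moves by at least $v$. The latter happens at most $3W/v$ times. Combining this with (2), for all $v>0$,

$$\sum\mathbb P(J_t^\pm\ge v)\le\min\{H,\ 16W/v,\ v^{-2}\}.$$

Integrate over $v$, using the first bound below $W/H$, the third above $1/W$, and the second on any remaining interval. This gives $\mathbb E\sum J_t^\pm\le2W+16W\ln^+(H/W^2)$. Substituting into (5) and (3) proves the lemma. ∎

It remains to solve the recursion. Let $h<H$ and $b=64w_h$. Lemma B.2 gives $W_h\le W_{h+1}(1+by_{h+1})$, so

$$y_h\ge y_{h+1}-2\ln(1+by_{h+1}).$$

If $b\le1/4$, then $y_h\ge(1-2b)y_{h+1}\ge e^{-8b}y_{h+1}$. If $b>1/4$, use $2\ln(1+by)\le2\sqrt{by}\le y/2+2b$ and $y_h\ge1$ to get $y_{h+1}\le(2+4b)y_h\le e^{8b}y_h$. Since $y_H=1+\ln H$, (1) implies

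$$e^{-1024B}(1+\ln H)\le y_h\le1+\ln H.$$

We also have $\Lambda_h\le64y_h\sqrt H\,e^{(1-y_h)/2}$. For $y_h>1$ this is Lemma B.2, and for $y_h=1$ it follows from $\Lambda_h\le2\sqrt H$. Inserting the two bounds on $y_h$, and using $64\sqrt e<106$, finishes the proof. ∎

## C Regret Analysis of Dyadic Elimination

We analyze one epoch. The constants $C$ below do not depend on $C_1$, so we may assume that $\iota$ exceeds any fixed expression in them.

### C.1 Failure Events

**Lemma C.1.** *With probability at least $1-3K^{-2}$, the frozen model satisfies, for all $j$, $o$ and $\pi\in\Pi$,*

$$(\tilde f_j-f_j)^2\le\frac\beta{1+n_j},\qquad\Big(\sqrt{\tilde P_j(o)}-\sqrt{P_j(o)}\Big)^2\le\frac\iota{1+n_j},\tag{6}$$

$$\Phi(\pi)\le Cd\iota/N.\tag{7}$$

*Moreover, on prefixes ending at $x_h$ with $\chi_h=1$,*

$$|\tilde\sigma_h-\sigma_h|\le H\zeta,\qquad|\mathbb P/\tilde{\mathbb P}-1|\le CH^2\zeta.\tag{8}$$

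*Proof.* We prove (6) simultaneously at all times of the exploration step.

For the features we use the standard least-squares argument (cf. Russo and Van Roy, 2013). Fix a candidate $f'$. For each observed step, put $b=z(\sigma')-z(\sigma)$ and $\eta=x-z(\sigma)$. The excess loss of $f'$ is $\sum(b^2-2b\eta)$. By Hoeffding's lemma, $\exp\sum(2b\eta-b^2/2)$ is a supermartingale. So, with probability at least $1-\delta$, the excess loss is always at least $\frac12\sum b^2-\ln(1/\delta)$.

The admissible features lie in a cube of side $4B$ and dimension at most $d$. Take a union bound over a sup-norm net of mesh $1/(H^2K)$. Passing to the net changes these sums by $O(1)$. With probability at least $1-K^{-2}$, the minimizer therefore has $\sum b^2\le Cd\iota$, and hence $\sum(\tilde\sigma-\sigma)^2\le C\kappa^2d\iota$.

At each visit to a cell $j$ before step $H$, the error $\tilde f_j-f_j$ is the difference of two consecutive logit errors. For $j=0$ it is the first logit error. Together with $|\tilde f_j-f_j|\le4B$, this gives the first bound in (6).

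The second follows from Chernoff's bound $\mathbb P(n\,\mathrm{kl}(\tilde p,p)>y)\le2e^{-y}$, the inequality $\mathrm{kl}(\tilde p,p)\ge(\sqrt{\tilde p}-\sqrt p)^2$, and a union bound over $j$, $o$ and $n\le K$.

For a known pair, (6) gives $|\tilde f_j-f_j|\le\zeta$ and $|(P_j(o)/\tilde P_j(o))^{1/2}-1|\le\zeta$. The initial $n_*$ episodes give $|\tilde f_0-f_0|\le\zeta$. Since $\ln z$ and $\ln(1-z)$ are $1$-Lipschitz, (8) holds in each of the $N$ subsequent episodes.

In the $k$-th of these episodes, let $X_k=\sum_h1/(1+n_{j_h})\in[0,H]$, and let $\bar X_k$ be its conditional mean. Summing by cells gives $\sum X_k\le d(1+\ln K)$. The supermartingale $\exp\sum(\bar X_k/2-X_k)/H$ then gives $\sum\bar X_k\le Cd\iota$ with probability at least $1-K^{-2}$. By (8), $\bar X_k\ge\frac12\max_\Pi\Phi$. The episode with the smallest maximum therefore satisfies (7). ∎

We condition on exploration data satisfying Lemma C.1.

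### C.2 The Design

**Lemma C.2.** *The chosen $\mu$ satisfies $\Psi(\pi,\mu)\le d\iota^2$ for all $\pi\in\Pi$.*

*Proof.* Extend $\Psi$ linearly to distributions in its first argument. It is convex and continuous in its second. By the minimax theorem, it suffices to bound $\Psi(\mu,\mu)$ for every $\mu$.

Write $\Sigma=\Sigma_\mu$ and $\Sigma_h=\tilde{\mathbb E}^\mu\chi_h\mathbf v_h\mathbf v_h^\top$. Let $0\le i<h$, and suppose $\theta$ vanishes on the cells of steps $h-i,\dots,h-1$. Then $\langle\theta,\mathbf v_t\rangle=\langle\theta,\mathbf v_h\rangle$ and $\chi_t\ge\chi_h$ for $h-i\le t\le h$. Hence

$$\theta^\top\Sigma\theta\ge(i+1)\,\theta^\top\Sigma_h\theta.$$

Such vectors form a subspace of codimension at most $iD$. By Courant–Fischer, the $(iD+1)$-th largest eigenvalue of $\Sigma^{-1/2}\Sigma_h\Sigma^{-1/2}$ is at most $1/(i+1)$. This matrix has rank at most $hD$, so

$$\tilde{\mathbb E}^\mu\chi_h\|\mathbf v_h\|_{\Sigma^{-1}}^2=\operatorname{tr}(\Sigma^{-1}\Sigma_h)\le D(1+\ln H).$$

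For $I=[a,b)$, it follows that $\tilde{\mathbb E}^\mu\chi_b\|\mathbf v_I\|_{\Sigma^{-1}}^2\le4D(1+\ln H)$. Finally, $\sum_I|I|\le H(1+\log_2H)$. ∎

### C.3 Latent Feature Concentration

**Lemma C.3.** *Let $\mathcal E=\max_h\chi_h|\hat\sigma_h-\sigma_h|$. With probability at least $1-K^{-2}$, we have $\mathcal E\le1/(10H)$ on all trajectories, and $\mathbb E^\pi\mathcal E^2\le C\kappa^2d\iota^4/N$ for all $\pi\in\Pi$.*

*Proof.* Write $\Sigma=\Sigma_\mu$ and fix $\mathbf v$ with $\|\mathbf v\|_{\Sigma^{-1}}=1$. Put $c_h=\chi_h\mathbf v^\top\Sigma^{-1}\mathbf v_h$ and $e_h=\sigma_h-\tilde\sigma_h$. Then $\langle\mathbf v,\hat f-\tilde f\rangle$ is the average of $N$ independent copies of $X=\sum c_h\xi_h$. Under $\mu$,

$$\tilde{\mathbb E}\sum c_h^2\le1,\qquad|X|\le\kappa H\sqrt{H/\lambda}=\iota^{-1}\sqrt{N/H}.$$

**Bias.** The count of coordinate $0$ is at least $n_{j_1}$. So (6) and Cauchy–Schwarz give $\chi_he_h^2\le2H\beta\sum_{t=1}^H\chi_t/(1+n_{j_t})$. By (7), $\tilde{\mathbb E}\sum\chi_he_h^2\le CH^2\beta d\iota/N$.

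Since $|z''|\le z'$, we have $|\mathbb E_h\xi_h-e_h|\le CH\zeta|e_h|$ when $\chi_h=1$. With (8) and Cauchy–Schwarz,

$$\Big|\mathbb EX-\tilde{\mathbb E}\sum c_he_h\Big|\le CH^2\zeta\,\tilde{\mathbb E}\sum|c_he_h|\le CH^3\zeta\sqrt{\beta d\iota/N}\le C/\sqrt N.$$

The definition of $\Sigma$ gives

$$\tilde{\mathbb E}\sum c_he_h=\langle\mathbf v,f-\tilde f\rangle-\lambda\,\mathbf v^\top\Sigma^{-1}(f-\tilde f).$$

Each kept coordinate has error at most $\zeta$. The last term is therefore at most $\zeta\sqrt{\lambda d}\le1/\sqrt N$ in absolute value.

**Fluctuation.** The martingale $\sum c_h(\xi_h-\mathbb E_h\xi_h)$ has second moment at most $\kappa^2\mathbb E\sum c_h^2\le2\kappa^2$. Also $(\sum c_h\mathbb E_h\xi_h)^2\le4H^3\zeta^2\sum c_h^2$. Thus $\mathbb EX^2\le C\kappa^2$. For $1\le y\le H\iota$, Bernstein's inequality and the bias bound give $|\langle\mathbf v,\hat f-f\rangle|\le C\kappa\sqrt{y/N}$ with probability at least $1-2e^{-y}$.

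**Dyadic union bound.** The vector $\mathbf v_I$ takes at most $D^{|I|}$ values. Choose $y=|I|\iota$. With probability at least $1-K^{-2}$, for all $I$ and all values of $\mathbf v_I$ supported on kept coordinates,

$$|\langle\mathbf v_I,\hat f-f\rangle|\le C\kappa\sqrt{|I|\iota/N}\,\|\mathbf v_I\|_{\Sigma^{-1}}.$$

Each $[0,h)$ is a disjoint union of at most $\iota$ dyadic intervals. Using $\|\mathbf v_I\|_{\Sigma^{-1}}\le\sqrt{|I|/\lambda}$ gives $\mathcal E\le C/(H\sqrt\iota)\le1/(10H)$. Using Cauchy–Schwarz instead gives

$$\mathcal E^2\le\frac{C\kappa^2\iota^2}N\sum_{I=[a,b)}|I|\,\chi_b\,\|\mathbf v_I\|^2_{\Sigma^{-1}}.$$

Take expectations, and apply (8) and Lemma C.2. ∎

### C.4 Regret Analysis – Proof of Theorem 5.1

**Lemma C.4.** *On the preceding events, every $\pi\in\Pi$ satisfies*

$$|\hat V^\pi-V^\pi|\le\tfrac12(V^*-V^\pi)+\varepsilon_N.$$

*Proof.* Hats refer to the model $(\hat f,\tilde P)$. By (6) and Lemma C.3, $\hat{\mathbb P}/\mathbb P\in[1/2,3/2]$ on prefixes ending at $x_h$ with $\chi_h=1$, and on full trajectories with $\chi_{H+1}=1$.

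By (6), an unknown outcome of cell $j$ has probability at most $Cn_*/(1+n_j)$ in either model. By (7) and (8), the event $\chi_{H+1}=0$ therefore has probability at most $p_0:=CSn_*d\iota/N$ in either model.

Regard $Y_h=U_h(s_h,\sigma_h)$, computed in the true model, as a function of the trajectory. Put

$$Z_h=R_h/H+Y_{h+1},\qquad\Gamma=\sum_h(Y_h-\mathbb E_hZ_h),\qquad\mathrm{err}_h=\hat{\mathbb E}_hZ_h-\mathbb E_hZ_h.$$

Then $Z_h\in[0,1]$ and $\Gamma\in[0,H]$. Telescoping $\sum(Z_h-Y_h)$ in each model gives

$$\frac{V^*-V^\pi}H=\mathbb E\Gamma,\qquad\frac{\hat V^\pi-V^\pi}H=\mathbb E\Gamma-\hat{\mathbb E}\Gamma+\hat{\mathbb E}\sum_h\mathrm{err}_h.$$

Consequently,

$$\frac{|\hat V^\pi-V^\pi|}H\le\frac12\mathbb E\Gamma+\frac32\mathbb E\sum_h\chi_h|\mathrm{err}_h|+3Hp_0.\tag{9}$$

Let $\eta_j=2S\iota/(1+n_j)$. Write $\tilde P_j-P_j=2\sqrt{P_j}\,\delta+\delta^2$ with $\delta=\sqrt{\tilde P_j}-\sqrt{P_j}$. Centering $Z_h$ and applying (6) gives $|(\tilde P_j-P_j)Z_h|\le2\sqrt{\eta_j\operatorname{Var}_{P_j}Z_h}+\eta_j$. Changing first the context law and then the outcome law, we obtain, when $\chi_h=1$,

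$$|\mathrm{err}_h|\le\mathcal E|g_h|+2\,\mathbb E_h\Big[2\sqrt{\eta_{j_h}\operatorname{Var}_{P_{j_h}}Z_h}+\eta_{j_h}\Big].$$

For the first term, let $b_h=z'(\sigma_h)|g_h|\ge|g_h|/\kappa$. Definition 4.1 gives $\mathbb E(\sum b_h)^2\le2\,\mathbb E\sum_hb_h\,\mathbb E_h\sum_{t\ge h}b_t\le2\Lambda^2$. By Cauchy–Schwarz and Lemma C.3,

$$\mathbb E\Big[\mathcal E\sum|g_h|\Big]\le C\kappa^2\iota^2\Lambda\sqrt{d/N}.$$

For the second term, (2) gives $\mathbb E\sum\operatorname{Var}_{P_{j_h}}Z_h\le\mathbb E\sum(Z_h-Y_h)^2\le4$. By (7) and (8), $\mathbb E\sum\chi_h\eta_{j_h}\le CSd\iota^2/N$. This term therefore contributes at most $C\iota\sqrt{Sd/N}+CSd\iota^2/N$. Substituting both bounds into (9) proves the lemma. ∎

Suppose an optimal policy $\pi^*$ belongs to $\Pi$. Lemma C.4 gives $\hat V^{\pi^*}\ge V^*-\varepsilon_N$, and $\hat V^\pi\le V^*-\frac12(V^*-V^\pi)+\varepsilon_N$ for every $\pi\in\Pi$. So $\pi^*$ survives, and every survivor has $V^*-V^\pi\le8\varepsilon_N$.

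An epoch lasts at most $3N$ episodes. The first costs at most $3Hn_*$. Each later one has $N\le K$ and costs at most $24N\varepsilon_{N/2}$. The failure events have total probability $O(1/K)$, so they add $O(H)$ to the expected regret. Summing over epochs gives

$$\mathbb E\,\mathrm{Reg}(K)\le CH\kappa^2\iota^2(\bar\Lambda+\sqrt S)\sqrt{dK}+CH^2Sn_*d\iota^2.$$

Since $d=2HSA$, $H^2S\le d^2$ and $n_*\le2d^9(\kappa\iota)^{10}$, Theorem 5.1 follows. ∎
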